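\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1.}\ }
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Station Assignment with a Cumulative Reallocation Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Station Assignment, clients with laxity and bandwidth requirements arrive and depart, and must be served by few stations of capacity $B$. Halper, Mosteiro, Rossikova, and Wong pay for each reallocation event with the clients that departed since the previous one. They remark that this is stronger than comparing cumulative totals, and they ask for lower bounds on general algorithms. We determine the optimal station usage in the cumulative case, including the leading constant. Let bandwidths lie in a known range $[B/\Delta,B]$, let laxities be arbitrary, and require the total reallocation cost to be at most $\beta$ times the total departed weight at all times. For every fixed $\beta>0$, the best possible ratio between active and necessary stations is
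\[
(1+o(1))\,\frac{\log\log\Delta}{\log\log\log\Delta}.
\]
The upper bound is deterministic. The lower bound holds for randomized protocols against an oblivious adversary, with unit laxities. We also show that, for each large enough constant factor $C$ over the optimum, the least additive overhead is $\Theta(\log\log\Delta/\log C)$. Under the per-event metric, in contrast, even randomized protocols have ratio $\Omega(\sqrt{\log\Delta})$ for fixed $\beta$, so the two metrics are exponentially far apart.
\end{abstract}

\section{Introduction}

We consider a system where mobile devices, such as wearable sensors, upload data to fixed access points. Each device, or \emph{client}, needs some \emph{bandwidth} when it transmits, and its \emph{laxity} limits the time between its transmissions. Each access point, or \emph{station}, has a bounded capacity. Clients come and go without notice, and departures may leave many stations almost idle. Switching those stations off requires \emph{reallocating} their clients, at a cost proportional to their \emph{weight}, the inverse of the laxity.

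This is the Station Assignment problem with reallocation (SA) of Halper, Mosteiro, Rossikova, and Wong~\cite{HMRW}. What distinguishes their model is that only departures pay for reallocation. A protocol has $(\alpha,\beta)$-performance if it always uses at most $\alpha$ times the stations currently needed, and each reallocation event costs at most $\beta$ times the weight departed since the previous event. They point out that the second condition is stronger than a bound on the ratio of cumulative weights. They leave open the question of lower bounds for arbitrary protocols.

The cumulative condition describes an operator who may keep unspent budget but may never go into debt. It is tempting to expect a constant $\alpha$ under this condition. Constant asymptotic ratios are known in bin packing when arrivals also pay, and every client that arrives will eventually depart. We show that this expectation is false, and we determine the price of having to wait for the departure. We also show that losing the unspent budget at each event raises that price exponentially.

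\parhead{Previous work}
The closest work is~\cite{HMRW}. Its protocol, Classified Preemptive Reallocation (CPR), separates clients by laxity and bandwidth. It uses at most $4(OPT+\Gamma+1)$ stations, where $\Gamma$ is the number of classes in use.\footnote{This is Theorem~1 of the arXiv version of~\cite{HMRW}. We do not use its Corollary~1, which replaces $OPT$ by $\lceil\sum_c 1/w_c\rceil$, because that quantity can exceed $OPT$ when bandwidths are below $B$.} For constant $\beta$, the bound on $\Gamma$ is the product of the logarithms of the laxity range and the bandwidth range. With one client of each bandwidth $B/2,B/4,\dots$ down to $B/\Delta$, CPR uses $\lfloor\log\Delta\rfloor$ stations where one suffices. The negative results proved in~\cite{HMRW} concern specific earlier protocols.

When every client needs the whole capacity, SA is Windows Scheduling. That problem has been studied online without departures~\cite{BLT}, with departures against peak load~\cite{CW}, and with unit-cost reallocations amortized over both arrivals and departures~\cite{FLMT}.

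\parhead{SA and other packing problems}
With unit laxities, SA is fully dynamic bin packing with unit movement costs. When insertions also contribute to the budget, constant recourse gives asymptotic ratios arbitrarily close to the optimal value of about $1.3871$ for unit costs, and ratio $1.589$ for arbitrary costs~\cite{FFG,GGKW}. Our lower bounds show that this contribution cannot be removed without an unbounded loss in the absolute ratio. Azar and Vainstein~\cite{AV} study a different model, with announced departures, no migration, and total usage time as the objective. There the optimal ratio is $\Theta(\sqrt{\log\mu})$, where $\mu$ is the range of durations.

Several of our tools have precedents. In~\cite{AV}, classes share bins until their load justifies bins of their own. We apply this rule recursively, on a tree with a quota at each node, in the spirit of the q-digest~\cite{SBAS}. Ordering items by cost per unit of size, so that an update disturbs only cheaper items, is used in~\cite{BFFFG,GGKW}. Choosing item sizes by binary search, so that two sets of items end up separated by a large factor, is a known device in lower bounds for online packing~\cite{BBDEL}. We use an oblivious and heavily biased version of it.

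\section{Our Results}

Let bandwidths lie in $[B/\Delta,B]$, let the cost of reallocating a client equal its weight, and put
\[
L=\frac{\log\Delta}{\log(2+\beta)}.
\]
Logarithms are binary unless a base is shown. Our contributions are as follows.
\begin{itemize}
\item We prove that every protocol with cumulative reallocation ratio $\beta$, even a randomized one, has $\alpha\geq(1-o(1))\log L/\log\log L$ (Lemma~\ref{lem:cumulative} and Corollary~\ref{cor:ratio}). Unit laxities and a single round of departures suffice.
\item We present a deterministic protocol, Freeze and Thaw (FT), which is given $\Delta$ and $\beta$ and handles arbitrary laxities. For every $\beta>0$ it has cumulative reallocation ratio $\beta$ and
\[
\alpha\leq(1+o(1))\frac{\log L}{\log\log L}+O(1+1/\beta)
\]
(Theorem~\ref{thm:main} and Corollary~\ref{cor:ratio}). A term of order $1/\beta$ is also necessary (Lemma~\ref{lem:beta}). For fixed $\beta$, not knowing $\Delta$ costs only a constant factor.
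\item For fixed $\beta$, we determine the trade-off between a large constant multiplicative overhead and the additive overhead (Corollary~\ref{cor:tradeoff}). We also determine the optimal ratio for unrestricted bandwidths in terms of a known bound on the number of active clients (Corollary~\ref{cor:clients}).
\item We prove that, under the per-event metric of~\cite{HMRW}, randomized protocols have $\alpha=\Omega(\sqrt L)$ against an oblivious adversary (Lemma~\ref{lem:event}). Thus the guarantee of FT, which is only cumulative, cannot be obtained per event.
\end{itemize}
These results are asymptotic. We have not optimized the constants hidden in the $O(\cdot)$ terms, which are much larger than the factor $4$ of CPR.

\section{Definitions}

\parhead{Model}
Time is slotted, and there is an unlimited supply of stations. We normalize their capacity to $B=1$. A client $c$ has an integer laxity $w_c\geq1$ and a bandwidth $b_c\in[1/\Delta,1]$. It arrives at the beginning of a slot and departs at the end of a slot, and in between it is \emph{active}. A set of clients is \emph{feasible} if one station can serve it forever, so that each $c$ transmits in every $w_c$ consecutive slots and the bandwidth used in each slot is at most $1$.

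\parhead{Notation}
The \emph{weight} of $c$ is $1/w_c$ and its \emph{load} is $b_c/w_c$. Both extend to sets by summation. A feasible set has load at most $1$. For unit laxities the converse also holds.

\parhead{Problem}
In every slot, the active clients must be assigned to stations so that each station has a feasible set. A station with clients is \emph{active}. We write $S(ALG,t)$ for the number of active stations of protocol $ALG$ in slot $t$, and $S(OPT,t)$ for the least number that suffices for the clients active in that slot. The latter is at least their total load.

\parhead{Algorithms}
A protocol learns $w_c$ and $b_c$ when $c$ arrives, and learns of a departure only when it happens. At the beginning of a slot it may move clients between stations. These moves form a \emph{reallocation event}. Moving $c$ costs $\rho/w_c$. We set $\rho=1$, which amounts to replacing $\beta$ by $\beta/\rho$.

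As in~\cite{HMRW}, the laxity of a client may be stretched when it is reallocated. That paper also allows a stretch when a station rearranges its own schedule. FT does not need this second allowance (Lemma~\ref{lem:schedule}). Our lower bounds are unaffected by either one, since they use only that each station has load at most $1$.

\parhead{Performance Metric}
Let $\mathcal R^*(t)$ be the total reallocation cost incurred up to slot $t$, and let $\mathcal D^*(t)$ be the total weight departed before slot $t$. A protocol has \emph{cumulative reallocation ratio} $\beta$ if
\[
\mathcal R^*(t)\leq\beta\,\mathcal D^*(t)
\]
for every input and every $t$. It has \emph{per-event reallocation ratio} $\beta$ if each event costs at most $\beta$ times the weight departed since the previous event, or since the start for the first event. The per-event condition implies the cumulative one. A randomized protocol must satisfy the relevant condition for every outcome of its random choices.

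A protocol has \emph{station ratio} $\alpha$ if $\E[S(ALG,t)]\leq\alpha\,S(OPT,t)$ for every fixed input and every $t$.

\section{Algorithms}

The weight of a client per unit of load is $1/b_c$. Hence clients of small bandwidth are expensive to move. They can keep a station active after the cheap clients that filled it have left.

FT treats a class of clients as immovable, or \emph{frozen}, until the departed weight is large compared with the weight of a full station of that class. From then on, the savings can advance the cost of keeping the class well packed, and its clients repay the advance when they depart. All but a few frozen classes have lost almost no load, because otherwise they would have thawed. What remains is to place frozen clients so that few stations are wasted wherever the boundary between thawed and frozen classes comes to lie.

\parhead{Parameters and classes}
FT takes an integer $d\geq\max\{2,1/\beta\}$. Let
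\[
r=2+\beta,\qquad \varepsilon=\frac{\beta}{8r},\qquad \eta=\lceil\log_d(L+2)\rceil,
\]
and let $\gamma$ be the least positive integer such that
\begin{equation}\label{eq:gamma}
2^\gamma\geq 8d(\eta+2\gamma+6).
\end{equation}
Then $\gamma=O(\log(d\eta))$ and $8<1/\varepsilon\leq20d$.

The \emph{size} of a client is $40$ times its load, and its \emph{price} is $40$ times its weight. We write $D$ for the total price departed so far. A client of size greater than $1/(2d)$ is \emph{large}. It receives a station of its own and is never moved. The other clients with $b_c>1/2$ form the \emph{wide} class. Each remaining client belongs to the \emph{numbered} class $j=\lfloor\log_r(1/b_c)\rfloor$, where $0\leq j\leq L$.

A set of size $z$ in class $j$ has price between $zr^j$ and $zr^{j+1}$. The same holds for the wide class with $j=0$. The size of a class is the total size of its active clients. Every numbered class starts frozen. Once thawed, it is either \emph{heavy} or \emph{light}.

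\parhead{Dedicated stations}
Each class may have \emph{dedicated} stations, at most one of which is \emph{open}. A client sent to the dedicated stations of its class goes to the open one, which is created if necessary. When the size of its content reaches $1$, that station is \emph{closed} and receives no more clients.

\parhead{The class tree}
A \emph{block} is a full binary tree with $2\gamma$ leaves. Let $T_0$ be empty. For $i\geq1$, let $T_i$ consist of a root whose subtrees are, from left to right, $d$ copies of $T_{i-1}$ with one block between each two consecutive copies. The tree $T_\eta$ contains $d^\eta-1\geq L+1$ blocks. We identify its leaves, from left to right, with the classes $0,1,2,\dots$, where classes above $L$ never have clients. Each node has fewer than $2d$ children, and each leaf has depth at most $\eta+2\gamma$.

Every node other than the root has a \emph{compartment}. Every internal node has a station, which holds the compartments of its children. A compartment is \emph{saturated} once the clients ever placed in it have total size at least $1/(2d)$. It then receives no more clients, so its content always has size less than $1/d$.

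\parhead{The pool}
Thawed classes may also keep clients in a \emph{pool}. Its stations are indexed by pairs $(g,i)$ with $0\leq g<\gamma$ and $i\geq0$. For a numbered class $j$, let $v_j$ be the total size of the pool clients whose class $j'$ satisfies $j'>j$ and $j'\equiv j\pmod\gamma$. FT stores an estimate $\hat v_j$ of $v_j$, initially $0$. All pool clients of class $j$ are kept on station $(j\bmod\gamma,\lfloor\hat v_j\rfloor)$.

\parhead{Freeze and Thaw}
An arriving client that is not large is placed according to its class.
\begin{itemize}
\item If the class is frozen, the client goes to the first unsaturated compartment on the path from the root to its leaf. If there is none, it goes to the dedicated stations.
\item If the class is heavy or wide, the client goes to the dedicated stations.
\item If the class is light, the client goes to the pool.
\end{itemize}
Arrivals and departures are processed one at a time. After each, the following rules are applied until none applies.
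\begin{enumerate}
\item[R1.] If a closed dedicated station has content of size at most $\varepsilon$, discard it and send its clients to the dedicated stations of their class.
\item[R2.] If class $j$ is frozen and $D\geq r^{j+\gamma}$, send its clients from the compartments to its dedicated stations. The class thaws and becomes heavy.
\item[R3.] If a heavy class has size at most $\varepsilon$, discard its dedicated stations and send their clients to the pool. The class becomes light.
\item[R4.] If a light class has size at least $1$, it becomes heavy. No client moves.
\item[R5.] If $|v_j-\hat v_j|\geq1$, set $\hat v_j=v_j$ and move the pool clients of class $j$ accordingly.
\end{enumerate}
This process ends. The rules do not change class sizes, so each class changes state at most twice. Stations closed during the process do not trigger R1. Rule R5 applies at most once per class for each change in the set of pool clients.

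\parhead{Transmission schedules}
A large client transmits in every slot. All other stations use a delayed form of earliest-deadline-first scheduling. For a client $c$, let $u$ be the last slot in which it transmitted since joining its station, or the slot before it joined if there is none. Its \emph{deadline} is $u+w_c$, and it is \emph{ready} from slot $u+\lceil w_c/2\rceil$ on. In each slot, the station orders its ready clients by deadline and serves the longest prefix of total bandwidth at most $1$.

\section{Analysis}

We begin with the negative results, Lemmas~\ref{lem:cumulative}, \ref{lem:beta}, and~\ref{lem:event}. Each proof draws an input at random, independently of the protocol. Expectations within these proofs are over both the input and the choices of the protocol.

In the first construction, clients arrive in batches and a few random batches survive. The bandwidth of a batch says nothing about its own fate. Nevertheless, every surviving batch turns out to weigh much more than all departing batches together.

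\begin{lemma}\label{lem:cumulative}
Let $q,m\geq1$ and $x\geq2$ be integers, let $k=qm$, and suppose that $L\geq(6xq)^{k+1}$. For every randomized protocol with cumulative reallocation ratio $\beta$, there are an input with unit laxities and a slot $t$ such that $S(OPT,t)\leq m$ and
\[
\E[S(ALG,t)]\geq(1-2/x)k-\sqrt k-2.
\]
\end{lemma}

\begin{proof}
Let $N=xqk$ and $R=\lceil(1+\beta)N\rceil$. A \emph{history} is a binary string of length less than $N$ with fewer than $k$ ones. Appending a one and then zeros maps histories injectively to strings of length $N$ with at most $k$ ones. Hence the number $\Lambda$ of histories is at most $(eN/k)^k=(exq)^k$.

The histories form a binary tree under extension. An in-order traversal assigns them distinct \emph{levels} $1,\dots,\Lambda$ such that, for each history $h$, all histories beginning with $h1$ have lower level than $h$, and all histories beginning with $h0$ have higher level than $h$.

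A \emph{batch of level $j$} consists of $R^j$ clients of laxity $1$ and bandwidth $1/(qR^j)$. Its load is $1/q$. These bandwidths are allowed. Indeed, $q\leq N$ and $R\leq(2+\beta)N$, so
\[
\frac{\log(qR^\Lambda)}{\log(2+\beta)}
\leq\Lambda(1+2\log N)\leq2N\Lambda\leq 2^kxq\,(exq)^k\leq L.
\]

\emph{The input.} Let $\xi_1,\dots,\xi_N$ be independent bits, each equal to $1$ with probability $1/(xq)$. In slot $i\leq N$, if $\xi_1\cdots\xi_{i-1}$ is a history, a batch of its level arrives. Call it batch $i$. At the end of slot $N$, all batches with $\xi_i=0$ depart. Let $t=N+1$.

The number of surviving batches is $K=\min\{k,\sum_i\xi_i\}$, so $S(OPT,t)\leq m$. The sum $\sum_i\xi_i$ has mean $k$ and variance at most $k$, so $\E[K]\geq k-\sqrt k$.

\emph{The survivors are spread out.} No reallocation is possible before slot $t$. Let $f_{i,s}$ be the fraction of batch $i$ placed on station $s$, with $f_{i,s}=0$ if that batch does not arrive. The capacity gives $\sum_i f_{i,s}\leq q$. Let $Y_s=\sum_i\xi_if_{i,s}$, so that $\sum_sY_s=K$. For $i<i'$, the bit $\xi_{i'}$ is independent of $(\xi_i,f_{i,s},f_{i',s})$. Therefore
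\begin{align}
\E\Big[\sum_sY_s^2\Big]
&=\E\Big[\sum_{i,s}\xi_if_{i,s}^2\Big]
+\frac{2}{xq}\,\E\Big[\sum_{i,s}\xi_if_{i,s}\sum_{i'>i}f_{i',s}\Big]\notag\\
&\leq(1+2/x)\,\E[K].\label{eq:moment}
\end{align}

\emph{The survivors cannot be moved.} All batches after a departing batch have higher level than it, and all batches after a surviving batch have lower level than it. So every departing batch has lower level than every surviving batch, whichever came first. If $K\geq1$ and $j$ is the lowest surviving level, at most $NR^{j-1}$ clients depart. Hence at most $\beta NR^{j-1}\leq R^j$ clients are reallocated. Each is at most a fraction $R^{-j}$ of its batch, so the reallocated fractions sum to at most $1$.

Let $\mathcal A$ be the set of stations active in slot $t$. All survivors originally placed outside $\mathcal A$ have been moved. Thus $\sum_{s\in\mathcal A}Y_s\geq K-1$, which also holds if $K=0$. Since $1\geq2Y_s-Y_s^2$, we get $|\mathcal A|\geq2(K-1)-\sum_sY_s^2$. By~\eqref{eq:moment},
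\[
\E[|\mathcal A|]\geq(1-2/x)\,\E[K]-2\geq(1-2/x)k-\sqrt k-2.
\]
Some fixed value of $\xi_1,\dots,\xi_N$ attains at least this expectation.
\end{proof}

The next two proofs share an observation. Suppose that $w^2$ clients are assigned to stations, at most $w$ to each, and that a uniformly random subset of $w$ of them remains. Let $Y_s$ be the number remaining on station $s$. Given that a client remains, each other client on its station remains with probability at most $1/w$. Hence
\begin{equation}\label{eq:thin}
\E\Big[\sum_sY_s^2\Big]\leq2w.
\end{equation}

\begin{lemma}\label{lem:beta}
If laxities are arbitrary, every randomized protocol with cumulative reallocation ratio $\beta$ has station ratio at least $1/(22\beta)$, even when all bandwidths are $1$.
\end{lemma}

\begin{proof}
We may assume that $\beta\leq1/8$. Let $w=\lfloor1/(4\beta)\rfloor\geq1/(6\beta)$. Let $w^2$ clients of laxity $w$ and bandwidth $1$ arrive. After $w$ slots, all but a random $w$ of them depart, and one station suffices. At most $\beta w^2\leq w/4$ clients can be moved. By Cauchy--Schwarz, at least $(3w/4)^2/\sum_sY_s^2$ stations stay active. By~\eqref{eq:thin} and Jensen's inequality, this has expectation at least $9w/32\geq1/(22\beta)$.
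\end{proof}

Under the per-event metric, the adversary can destroy the savings of a protocol by provoking a cheap reallocation event, and can then attack again. We repeat the attack in identically distributed rounds and inspect the protocol after a random round, so that it cannot anticipate which batches will matter.

\begin{lemma}\label{lem:event}
Every randomized protocol with per-event reallocation ratio $\beta$ has station ratio $\alpha=\Omega(\sqrt L)$, even when all laxities are $1$.
\end{lemma}

\begin{proof}
For an integer $q\geq2$, set
\[
M=q^2,\quad T=2^{M+2},\quad w=(6qMT)^2,\quad G=Tw^2,\quad R=\lceil28(1+\beta)\rceil.
\]
For $1\leq j\leq M$, a batch of level $j$ now consists of $GR^j$ clients of bandwidth $1/(qGR^j)$. We have $\log(qGR^M)=O(q^2\log(2+\beta))$. So, for $L$ large enough, these bandwidths are allowed for some $q=\Omega(\sqrt L)$. For bounded $L$ there is nothing to prove. We show that $\alpha\geq q/16-1/4$, and we may assume that $\alpha\leq q$.

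\emph{The input.} There are $T$ rounds of $M+2$ slots each. Let $\xi_{t,j}$, for $t\leq T$ and $j\leq M$, be independent bits, each equal to $1$ with probability $1/q$. Let $p_t$ be the least $j$ with $\xi_{t,j}=1$, or $M+1$ if there is none. Round $t$ \emph{reaches} level $j$ if $p_t\geq j$. This has probability $a_j=(1-1/q)^{j-1}\geq2^{-M}$. Round $t$ proceeds as follows.
\begin{enumerate}
\item In its $j$th slot, for $j\leq\min\{p_t,M\}$, a batch of level $j$ arrives.
\item At the end of its $M$th slot, all active batches of level less than $p_t$ depart, including those from earlier rounds.
\item In the next slot, $w^2$ \emph{auxiliary} clients of bandwidth $1/w$ arrive. All but a random $w$ of them depart at the end of that slot. The others depart at the end of the last slot of the round.
\end{enumerate}

Let $S_t$ be the number of stations active in the last slot of round $t$, with $S_0=0$. In that slot, there are $h$ or more batches of level $j$ only if the last $h$ rounds that reached level $j$ all stopped there. So the expected number of such batches is at most $\sum_{h\geq1}q^{-h}=1/(q-1)$. The expected number of batches of all levels is then at most $2q$. One station holds $q$ batches, and one holds the remaining auxiliary clients. Hence the expected optimum is at most $4$, and
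\begin{equation}\label{eq:St}
\E[S_t]\leq4\alpha.
\end{equation}

\emph{Savings are lost in every round.} Call round $t$ \emph{reset} if a reallocation event occurs at the beginning of its last slot. Let $Y_s$ count the remaining auxiliary clients that were placed on station $s$. If the round is not reset, then $w^2\leq S_t\sum_sY_s^2$. So either $S_t\geq\sqrt w$ or $\sum_sY_s^2\geq w^{3/2}$. By~\eqref{eq:thin}, \eqref{eq:St}, and Markov's inequality, this has probability at most $(4q+2)/\sqrt w\leq1/(MT)$. Thus the event $\mathcal E$ that all rounds are reset has probability at least $1-1/M$.

\emph{Few batches fit on old stations.} Call a station \emph{old} in round $t$ if it was active in the last slot of round $t-1$. Let $f_{t,j}$ be the fraction of the level-$j$ batch that the protocol would place on old stations if round $t$ reached level $M$. If $t>1$ and round $t-1$ was not reset, set $f_{t,j}=0$ instead. The value $f_{t,j}$ depends only on earlier rounds and on the random choices of the protocol. Since the protocol is online, on $\mathcal E$ it equals the actual fraction whenever round $t$ reaches level $j$.

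After a reset, at most $\beta w\leq GR$ clients can be moved during step~1. The moved fractions of batches therefore sum to at most $1$, and the capacity of the old stations gives
\begin{equation}\label{eq:old}
\sum_{j}f_{t,j}\leq qS_{t-1}+1.
\end{equation}

\emph{Counting stations.} Fix a round $\tau$. Let $t_j$ be the last round up to $\tau$ that reaches level $j$, if there is one. Call $j$ a \emph{record} if $t_j$ exists and $p_{t_j}=j$. The level-$j$ batch of round $t_j$ is then still active at the end of round $\tau$. Distinct records come from distinct rounds.

For $i<j$, let $\nu_{i,j}$ be the number of level-$i$ batches active at some time in rounds $t_j,\dots,\tau$. Define
\[
\mu_j=\beta\Big(R^{-j}+\sum_{i<j}\nu_{i,j}R^{i-j}\Big),
\]
with $\nu_{i,j}=\mu_j=0$ if $t_j$ does not exist. If $j$ is a record, only auxiliary clients and batches of level below $j$ depart in those rounds. There are $G$ auxiliary clients in the whole input. So, on $\mathcal E$, at most a fraction $\mu_j$ of the batch of record $j$ is moved by the end of round $\tau$.

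If $\mathcal E$ holds and $f_{t_j,j}+\mu_j<1$, some client of that batch was placed on a station that was not old, and is still there. This station is old in all later rounds up to $\tau$. Hence distinct records yield distinct stations, and
\begin{equation}\label{eq:records}
S_\tau\geq\sum_{j\text{ record}}(1-f_{t_j,j}-\mu_j)-M\cdot\mathbf 1[\mathcal E\text{ fails}].
\end{equation}

\emph{Averaging.} Choose $\tau$ uniformly from $\{1,\dots,T\}$ and take expectations in~\eqref{eq:records}. The failure term has expectation at most $1$. The expected number of records is
\[
\frac1{qT}\sum_j\sum_{\tau=1}^T\big(1-(1-a_j)^\tau\big)
\geq\frac1q\sum_j\Big(1-\frac1{a_jT}\Big)\geq\frac{3q}4.
\]

For fixed $t\leq\tau$, the event that $j$ is a record with $t_j=t$ has probability $a_j(1-a_j)^{\tau-t}/q$. It depends only on the bits of rounds $t,\dots,\tau$, so it is independent of $f_{t,j}$. These probabilities sum over $\tau$ to at most $1/q$. By~\eqref{eq:St} and~\eqref{eq:old}, the terms $f_{t_j,j}$ have total expectation at most
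\[
\frac1{qT}\sum_t\sum_j\E[f_{t,j}]\leq4\alpha+1.
\]

Finally, a round that reaches level $i$ also reaches level $j>i$ with probability at least $2^{i-j}$. Scanning backwards from $\tau$, we see that in expectation at most $2^{j-i}$ batches of level $i$ arrive in rounds $t_j,\dots,\tau$. Conditioning on $t_j$ does not affect earlier rounds, which leave at most $1/(q-1)\leq1$ further such batches in expectation. Hence $\E[\nu_{i,j}]\leq3^{j-i}$ and $\E[\mu_j]\leq7\beta/R\leq1/4$. Given $\tau$, both $t_j$ and $\mu_j$ are determined by the bits of levels below $j$. Given those bits, $j$ is a record with probability at most $1/q$. So the terms $\mu_j$ have total expectation at most $M/(4q)=q/4$.

Altogether, $4\alpha\geq3q/4-(4\alpha+1)-q/4-1$, that is, $\alpha\geq q/16-1/4$.
\end{proof}

We turn to FT. The next lemma shows that its transmission schedules work while the set of clients changes. The proof is a busy-interval argument of the kind usual for deadline scheduling~\cite{LL}.

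\begin{lemma}\label{lem:schedule}
Suppose that a station has load at most $1/8$ in every slot, and that its clients either all have bandwidth at most $1/2$ or all have bandwidth greater than $1/2$. Under the schedule of FT, each client $c$ transmits in every $w_c$ consecutive slots that it spends on the station.
\end{lemma}

\begin{proof}
Suppose that a client misses its deadline $t_1$. Call a slot \emph{blocked} if some ready client with deadline at most $t_1$ is not served in it. The clients served in a blocked slot have deadlines at most $t_1$. Under either assumption on bandwidths, their total bandwidth exceeds $1/2$. Let $t_0,\dots,t_1$ be the maximal run of blocked slots ending at $t_1$, and let $m$ be its length. More than $m/2$ bandwidth is served in this run.

Consider a transmission of a client $c$ in the run, with deadline $u+w_c\leq t_1$. Since slot $t_0-1$ is not blocked, $u+\lceil w_c/2\rceil\geq t_0$. It follows that $\lfloor w_c/2\rfloor\leq m-1$, so $\lceil w_c/2\rceil\leq m$. Hence the slots $u+1,\dots,u+\lceil w_c/2\rceil$ lie among the $2m$ slots ending at $t_1$. Client $c$ is on the station in all of them, and its load summed over them is at least $b_c/2$. Different transmissions of $c$ give disjoint sets of slots. So the bandwidth served in the run is at most $2\cdot2m/8=m/2$, a contradiction.
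\end{proof}

We now prove the main theorem. We check feasibility first, then count stations, and then charge the reallocations to departures.

\begin{theorem}\label{thm:main}
Let $\beta>0$, let $d\geq\max\{2,1/\beta\}$ be an integer, and let $\eta=\lceil\log_d(L+2)\rceil$. On inputs with arbitrary laxities and bandwidths in $[1/\Delta,1]$, FT has cumulative reallocation ratio $\beta$, and in every slot $t$,
\[
S(FT,t)\leq O(d)\cdot S(OPT,t)+\eta+O(\log\eta).
\]
The hidden constants are absolute.
\end{theorem}

\begin{proof}
\emph{Feasibility.} Dedicated stations and tree stations have content of size less than $2$. A class gains pool clients only through an arrival when its size is less than $1$, or through R3. So each class has size less than $2$ in the pool.

Let $j_1\leq j_2$ be the lowest and highest classes on pool station $(g,i)$. By R5, both $v_{j_1}$ and $v_{j_2}$ lie in $(i-1,i+2)$. The classes on this station other than $j_1$ thus contribute size at most $v_{j_1}-v_{j_2}<3$. The whole content has size less than $5$, and so load less than $1/8$.

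Wide clients share stations only with each other. Hence Lemma~\ref{lem:schedule} applies to every station without a large client. Applied to an unchanging set of clients, it also shows that each assigned set is feasible.

\emph{Station usage.} Consider a slot with at least one active client, and let $V\leq40\,S(OPT,t)$ be the total active size. Large clients use at most $2dV$ stations. By R1, there are at most $V/\varepsilon$ closed dedicated stations. By R3, there are at most $V/\varepsilon$ heavy classes. Each of these, and the wide class, has at most one open station. Light classes have none. If the pool classes with residue $g$ have total size $V_g$ in the pool, they use only indices $i\leq V_g+1$. So the pool uses at most $V+2\gamma$ stations.

It remains to count the tree stations and the open dedicated stations of frozen classes. Regard the open station of a frozen class as the station of its leaf. If the station of a node is active, then the node has a frozen leaf in its subtree, and it is either the root or has a saturated compartment. If no class is frozen, there are no such nodes. Otherwise let $p$ be the lowest frozen class. Then all classes from $p$ on are frozen, and $D<r^{p+\gamma}$. The nodes to be counted, other than the root, are of two kinds.

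The first kind has all its leaves numbered at least $p+2\gamma$. The total size ever departed from these classes is at most
\[
D/r^{p+2\gamma}<r^{-\gamma}\leq1/(2d).
\]
The compartment of such a node has received size at least $1/(2d)$, and has lost clients only by departure. So there are at most $2dV+1$ nodes of this kind.

Every other node to be counted has a leaf numbered at least $p$ and a leaf numbered below $p+2\gamma$. Its leaves are consecutive, so it has a leaf in $I=[p,p+2\gamma)$. The interval $I$ meets at most two blocks, which together have fewer than $8\gamma$ nodes. For each $i$, any two copies of $T_i$ are separated by a whole block, so $I$ meets at most one of them. Hence there are at most $\eta+8\gamma$ nodes of the second kind.

Adding up, and using $1/\varepsilon\leq20d$, we get
\[
S(FT,t)\leq45dV+\eta+10\gamma+3.
\]
The stated bound follows because $\gamma=O(\log d+\log\eta)$ and $S(OPT,t)\geq1$.

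\emph{Reallocation cost.} We show that, at any moment, the total price moved so far is at most $\beta D$. Let $\delta=r^{1-\gamma}$. By~\eqref{eq:gamma},
\begin{equation}\label{eq:delta}
\delta\leq\frac1{4d(\eta+2\gamma+6)}.
\end{equation}
Every thawed class $j$ satisfies $r^{j+1}\leq\delta D$. Since $r\geq2$,
\begin{equation}\label{eq:thawed}
\sum_{j\text{ thawed}}r^{j+1}\leq2\delta D.
\end{equation}

An application of R1 to class $j$ moves price at most $\varepsilon r^{j+1}$, where we read $j=0$ for the wide class. Since the station was closed, size at least $1-\varepsilon\geq1/2$ has departed from it, and hence price at least $r^j/2$. No departure is charged twice in this way. So R1 moves a total price of at most $2\varepsilon rD=\beta D/4$.

Consider an application of R3 other than the first one for its class. Since the preceding application of R4, the size of the class has fallen from at least $1$ to at most $\varepsilon$. By the same calculation, these applications move at most $\beta D/4$ in total.

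For each thawed class, R2 and the first application of R3 together move size at most $(\eta+2\gamma)/d+\varepsilon\leq\eta+2\gamma$. By~\eqref{eq:thawed}, the total price of these moves is at most $2\delta(\eta+2\gamma)D$.

An application of R5 to class $j$ moves price at most $2r^{j+1}$. Since $\hat v_j$ was last set, there have been entries to and exits from the pool of total size at least $1$ in classes numbered at least $j+\gamma$. Charge them $2r^{j+1}$ per unit of size. An entry or exit of size $z$ in class $j'$ is charged at most
\[
\sum_{j\leq j'-\gamma}2zr^{j+1}\leq4\delta zr^{j'},
\]
which is at most $4\delta$ times its price. Clients leave the pool only by departing, so the exits have total price at most $D$. The entries have total price at most $D$ plus the price now in the pool. By~\eqref{eq:thawed}, the latter is at most $4\delta D\leq D$. Hence R5 moves at most $12\delta D$.

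By~\eqref{eq:delta} and $d\geq1/\beta$, the total price moved is at most
\[
\frac{\beta D}2+2\delta(\eta+2\gamma+6)D\leq\frac{\beta D}2+\frac D{2d}\leq\beta D.\qedhere
\]
\end{proof}

Choosing the parameters in Theorem~\ref{thm:main} and Lemma~\ref{lem:cumulative}, we obtain matching bounds. In the following corollaries, protocols have cumulative reallocation ratio $\beta$ and must handle arbitrary laxities. The upper bounds are deterministic, and the lower bounds hold for randomized protocols.

\begin{corollary}\label{cor:ratio}
Let $\alpha^*$ be the infimum of the station ratios achievable for given $\Delta$ and $\beta$. As $L\to\infty$, uniformly in $\beta>0$,
\[
\max\Big\{(1-o(1))\frac{\log L}{\log\log L},\ \frac1{22\beta}\Big\}
\leq\alpha^*\leq(1+o(1))\frac{\log L}{\log\log L}+O\Big(\frac1\beta\Big).
\]
In particular, $\alpha^*=(1+o(1))\log\log\Delta/\log\log\log\Delta$ for every fixed $\beta>0$. For bounded $L$, $\alpha^*=\Theta(1+1/\beta)$.
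\end{corollary}

\begin{proof}
Let $\ell=\log L$. For the upper bound, apply Theorem~\ref{thm:main} with $d=\lceil\max\{2,1/\beta,\ell/\log^2\ell\}\rceil$. Then $\eta\leq(1+o(1))\ell/\log\ell$.

For the lower bound, let $k$ be the largest integer with $(6k\lceil\log k\rceil)^{k+1}\leq L$. Then $k=(1-o(1))\ell/\log\ell$. Lemma~\ref{lem:cumulative} with $m=1$, $q=k$, and $x=\lceil\log k\rceil$ gives $\alpha^*\geq(1-o(1))k$. Lemma~\ref{lem:beta} gives the other term.

For bounded $L$, use $d=\lceil\max\{2,1/\beta\}\rceil$, Lemma~\ref{lem:beta}, and $\alpha^*\geq1$.
\end{proof}

For fixed $\beta$, knowledge of $\Delta$ can be dropped at the cost of a constant factor. For $i=1,2,\dots$, run a separate copy of FT tuned as above for $L=2^{2^i}$, and give each client to the first copy that admits its bandwidth. Each copy pays from its own departures, so the cumulative reallocation ratio is still $\beta$. Copy $i$ has station ratio $O(2^i/i)$, and the sum over the copies ever used is $O(\log L/\log\log L)$.

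\begin{corollary}\label{cor:tradeoff}
There is an absolute constant $c_0$ such that the following holds. Fix $\beta>0$ and $C\geq c_0(1+1/\beta)$. Let $A^*$ be the infimum of the values $A$ for which some protocol guarantees $\E[S(ALG,t)]\leq C\cdot S(OPT,t)+A$. For all sufficiently large $\Delta$,
\[
A^*=\Big(1\pm O\Big(\frac{\log\log C}{\log C}\Big)\Big)\frac{\log L}{\log C}
=\Theta\Big(\frac{\log\log\Delta}{\log C}\Big).
\]
\end{corollary}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:main} with $d=\lfloor C/c_1\rfloor$, where $c_1$ is the constant hidden in $O(d)$.

For the lower bound, let $x=\lceil\log C\rceil$ and $q=\lceil xC\rceil$, and take the largest $m$ allowed in Lemma~\ref{lem:cumulative}. As $\Delta\to\infty$, we have $k=qm=(1-o(1))\log L/\log(6xq)$. Since $Cm\leq k/x$, the lemma gives $A^*\geq(1-3/x-o(1))k$. Finally, $\log(6xq)=\log C+O(\log\log C)$.
\end{proof}

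\begin{corollary}\label{cor:clients}
Fix $\beta>0$. Suppose that bandwidths are arbitrary in $(0,1]$, and that the protocol is given a bound $n$ on the number of simultaneously active clients. Then the optimal station ratio is $(1+o(1))\log\log n/\log\log\log n$.
\end{corollary}

\begin{proof}
All clients of bandwidth less than $1/n$ fit on one station, transmitting in every slot. Serve the others by FT with $\Delta=n$. For the lower bound, take the input from Lemma~\ref{lem:cumulative} used in Corollary~\ref{cor:ratio}, with $\Delta=\sqrt n$. It has $(\log\log n)^{O(1)}$ batches of at most $\sqrt n$ clients each, so it has at most $n$ clients when $n$ is large.
\end{proof}

\section{Conclusions and Future Work}

We have determined the optimal station ratio for SA under a cumulative budget funded by departures. The bound is tight up to a factor $1+o(1)$ for fixed $\beta$, and up to a constant factor for all $\beta$. For fixed $\beta$, neither the range of laxities nor randomization affects the leading term, and increasing $\beta$ by a constant factor does not affect it either. The right to keep unspent budget does matter: without it, the ratio is exponentially larger even for randomized protocols.

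Some questions remain. We do not know how small the multiplicative factor $C$ can be made while keeping the additive term $O(\log\log\Delta)$. Each point of the trade-off in Corollary~\ref{cor:tradeoff} uses its own value of $d$, and it would be useful to know whether one protocol can attain all of them at once. Finally, we have not evaluated FT experimentally, and its constants would have to be reduced before it could compete with CPR on realistic inputs.

\begin{thebibliography}{99}

\bibitem{AV}
Y.~Azar and D.~Vainstein.
Tight bounds for clairvoyant dynamic bin packing.
\emph{ACM Transactions on Parallel Computing}, 6(3), 2019.

\bibitem{BBDEL}
J.~Balogh, J.~B\'ek\'esi, G.~D\'osa, L.~Epstein, and A.~Levin.
Lower bounds for several online variants of bin packing.
\emph{Theory of Computing Systems}, 63, 2019.

\bibitem{BLT}
A.~Bar-Noy, R.~E. Ladner, and T.~Tamir.
Windows scheduling as a restricted version of bin packing.
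\emph{ACM Transactions on Algorithms}, 3(3):28, 2007.

\bibitem{BFFFG}
M.~A. Bender, M.~Farach-Colton, S.~P. Fekete, J.~T. Fineman, and S.~Gilbert.
Cost-oblivious storage reallocation.
\emph{ACM Transactions on Algorithms}, 13(3), 2017.

\bibitem{CW}
W.-T. Chan and P.~W.~H. Wong.
On-line windows scheduling of temporary items.
In \emph{Proceedings of ISAAC}, pages 259--270, 2004.

\bibitem{FLMT}
M.~Farach-Colton, K.~Leal, M.~A. Mosteiro, and C.~Thraves.
Dynamic windows scheduling with reallocation.
In \emph{Proceedings of SEA}, pages 99--110, 2014. arXiv:1404.1087.

\bibitem{FFG}
B.~Feldkord, M.~Feldotto, A.~Gupta, G.~Guruganesh, A.~Kumar, S.~Riechers, and D.~Wajc.
Fully-dynamic bin packing with little repacking.
In \emph{Proceedings of ICALP}, 2018.

\bibitem{GGKW}
A.~Gupta, G.~Guruganesh, A.~Kumar, and D.~Wajc.
Fully-dynamic bin packing with limited repacking.
arXiv:1711.02078, 2017.

\bibitem{HMRW}
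A.~Halper, M.~A. Mosteiro, Y.~Rossikova, and P.~W.~H. Wong.
Station assignment with reallocation.
\emph{Algorithmica}, 81(3):1096--1125, 2019. arXiv:1803.01276.

\bibitem{LL}
C.~L. Liu and J.~W. Layland.
Scheduling algorithms for multiprogramming in a hard-real-time environment.
\emph{Journal of the ACM}, 20(1):46--61, 1973.

\bibitem{SBAS}
N.~Shrivastava, C.~Buragohain, D.~Agrawal, and S.~Suri.
Medians and beyond: New aggregation techniques for sensor networks.
In \emph{Proceedings of SenSys}, 2004.

\end{thebibliography}

\end{document}
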